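\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\newcommand{\sC}{\mathsf C}
\newcommand{\sV}{\mathsf V}
\newcommand{\sI}{\mathsf I}

\title{\bf\Large The Exact Price of Non-segmental Bayesian Detection of Multiple Change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-segmental prior places jumps uniformly and draws their heights independently, so it never refers to the length or the level of a segment.
We determine how well such a prior can detect shifts in a $p$-dimensional Gaussian mean.
A change-point with spacing $r$ requires squared energy $\kappa\log(n/r)$, and no procedure can have $\kappa<2$.
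Under a mild regularity condition on the slab, the best constant of a non-segmental posterior is exactly $\max(2,p)$.
Hence such a posterior can reach the information-theoretic boundary if and only if $p\le2$.
For univariate data, the best constant over all symmetric unimodal slabs and all priors on the number of jumps is $3$.
The constant $2$ is attained with inclusion probability about $n^{-1/4}$ and a slab vanishing like $|h|^{1/2}$ at zero, and for a fixed regular slab both exponents are necessary.
The positive results hold for the exact posterior and for unequal spacings and jump sizes.
They adapt to a growing number of change-points and give optimal localization rates.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Change-point, Detection boundary, Non-local prior, Posterior consistency, Spike-and-slab}

\section{Introduction}

Procedures that detect multiple change-points at the optimal signal strength work with segments.
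They penalize a segment, or calibrate a local test, according to its length (\citealp{frick}; \citealp{verzelen}; \citealp{jang}; among others).
\citet{zhong} proposed a different route, the non-segmental (NOSE) approach.
The signal is drawn as one global jump process, and shrinkage acts only on the heights of the jumps.
Their numerical studies suggest that this is at least as sensitive to small jumps as segmental methods.
Their theory does not decide the matter, since it treats the differenced data as independent and requires jump sizes that diverge.
In this article, we ask whether a non-segmental posterior can be exactly as sensitive as the best procedure, and which prior achieves this.

The difficulty is visible in a single \emph{bump}: a univariate mean rises by $\Delta$ on $\ell=n^\beta$ consecutive observations, $0\le\beta<1$, and then returns.
A scan finds the bump once $\ell\Delta^2$ exceeds $(2-2\beta)\log n$ to first order \citep{dumbgen,chan}.
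We shall see that the NOSE prior with its recommended Cauchy slab needs at least $(5-3\beta)\log n$.
Retuning the prior on the number of jumps removes only part of the gap.
To remove all of it, one has to change the shape of the slab near zero.
The setting is introduced in subsections \ref{sub:global}--\ref{sub:disc}.

\subsection{Global prior for the step signal}\label{sub:global}

We observe
\[
y_i=\theta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,I_p),\qquad i=1,\dots,n,
\]
where $p$ is fixed.
There are integers $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=n$ such that $\theta_{0i}=\mu_k$ for $\tau_{k-1}<i\le\tau_k$, with $\Delta_k=\mu_{k+1}-\mu_k\ne0$.
Let $\ell_k=\tau_k-\tau_{k-1}$.
The spacing and the energy \citep{verzelen} of the $k$th change-point are
\[
r_k=\min(\ell_k,\ell_{k+1}),\qquad E_k=|\Delta_k|\Big(\frac{\ell_k\ell_{k+1}}{\ell_k+\ell_{k+1}}\Big)^{1/2}.
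\]
We call a prior $\Pi_n$ \emph{non-segmental} if
\begin{equation}\label{prior}
\theta_i=\theta_1+\sum_{j=1}^{N}h_jI(\xi_j<i),
\end{equation}
where $N\sim\pi_n$, the locations $\xi_1<\dots<\xi_N$ form a uniform subset of $\{1,\dots,n-1\}$ of size $N$, the heights $h_j$ are independent draws from a slab density $g_n$, and the baseline $\theta_1$ has a flat prior.
Apart from the baseline, the truncated NOSE prior has this form, with $\pi_n$ induced by a Gamma--Indian buffet process.
So do the usual discrete spike-and-slab priors on increments, which go back to \citet{chernoff}.
We write $w_n(k)=\pi_n(k)/\binom{n-1}{k}$ for the prior mass of one set of $k$ locations.

\subsection{Shrinkage prior for the jump heights}\label{sub:shrink}

Let $a_p=\max\{(2-p)/4,\,0\}$.
Choose $a\in[a_p,1/2]$ and $q>2-2a$, and put $\gamma=2-p-2a$.
The \emph{power-law prior} of index $a$ is \eqref{prior} with a fixed symmetric slab $g$ and
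\begin{equation}\label{power}
g(h)\asymp\psi(|h|),\quad \psi(s)=\frac{s^{\gamma}}{(1+s)^{q}},\qquad
w_n(k)\propto\prod_{j=1}^k\frac{n^{-a}}{(j\log n)^{A}}.
\end{equation}
Here $\asymp$ means that the ratio is bounded away from zero and infinity, and $A$ is a large constant.
The prior uses no information on the number, spacings or sizes of the changes.
The best index is $a=a_p$, which gives the following priors. Logarithmic factors are omitted.
\begin{center}
\begin{tabular}{cccc}
\hline
Dimension & Odds of a first jump at a site & Slab near zero & Detection constant\\
\hline
$p=1$ & $n^{-1/4}$ & $|h|^{1/2}$ & $2$\\
$p=2$ & $1$ & $1$ & $2$\\
$p\ge3$ & $1$ & $|h|^{2-p}$ & $p$\\
\hline
\end{tabular}
\end{center}
For $p=1$, one may take the tilted Cauchy slab $g(h)=|h|^{1/2}/\{\sqrt2\,\pi(1+h^2)\}$.

\subsection{Recovery of change-points}\label{sub:disc}

Let
\[
\mathcal R=\{N=K,\ |\xi_k-\tau_k|\le r_k/3\text{ for all }k\},\qquad \Lambda=(K+1)\log n.
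\]
The posterior \emph{recovers} a sequence of signals if $\E_{\theta_0}\Pi_n(\mathcal R\mid y)\to1$.
A sequence of signals has \emph{level} $\kappa$ if, for large $n$,
\[
E_k^2\ge\kappa\log(n/r_k)\ \text{ for all }k,\qquad\text{and}\qquad \log\Lambda=o\big\{\min_k\log(n/r_k)\big\}.
\]
Constant signals have every level.
The second condition makes $\log(n/r_k)$ the leading term. It holds, for example, if $K=n^{o(1)}$ and all $r_k\le n^{0.99}$.
The \emph{detection constant} $\kappa^*$ of a sequence of priors is the infimum of those $\kappa$ for which every sequence of level $\kappa$ is recovered.
For a short bump of given height, the number of observations needed inside the bump is proportional to this constant.

\subsection{Related work}

\subsubsection*{Segmental approaches}

The boundary $2\log(n/\ell)$ for one bump is classical \citep{dumbgen,chan}.
For multiple change-points, \citet{verzelen} obtained the optimal order $\log(n/r_k)$ and the optimal localization rates.
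\citet{jang} attained the sharp constant with confidence intervals built from local tests, and \citet{davis} studied its counterpart under false discovery rate control.

The closest precursor of our negative results is \citet{chan}.
They showed that a uniform average of likelihood ratios over intervals is suboptimal for short bumps, and they restored optimality by thinning the intervals according to length.
That remedy is segmental and is not available within \eqref{prior}.
The dependence of Bayes factors on segment lengths, which drives our calculations, also underlies the modified BIC of \citet{zhang}.

\subsubsection*{Spike-and-slab priors}

Posterior consistency for a fixed step function was proved by \citet{lian}.
Rates for Bayesian change-point methods were obtained by \citet{liu}, \citet{cappello} and \citet{berlind}, among others.
Slabs that vanish at zero are the non-local priors of \citet{johnson}.
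They were applied to change-points by \citet{jiang} and \citet{konrad} to suppress spurious jumps.
To our knowledge, the sharp multiscale boundary has not been established for a prior of the form \eqref{prior}, and the exponents $1/4$ and $1/2$, the barrier $3$ and the transition at $p=2$ are new.

Our proof uses the midpoint windows of \citet{verzelen}, a Peierls-type expansion over defective windows, and a weighted convolution inequality of Stein--Weiss type.
We prove the versions that we need.

Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses them.
The proofs of the two theorems are in the Appendix.

\section{Asymptotic behavior of the posterior}\label{sec:theory}

We study three questions: 1) what the power-law posterior recovers, 2) what a non-segmental posterior must miss, and 3) which priors are optimal.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm on $\R^p$ and for the length of an interval, and $\gamma_+=\max(\gamma,0)$.
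Positive constants $c,C$ may change from line to line.

\subsection{Posterior consistency of number and locations}

\begin{theorem}[Sharp recovery]\label{thm:upper}
Consider the power-law prior \eqref{power} and let $\kappa=p+4a$.
There are constants $A_0,n_0,c,C$, depending only on $(p,a,g)$, with the following property.
Let $n\ge n_0$ and $A_0\le A\le\log n$.
Let $\theta_0$ be any signal, with any number $K\ge0$ of change-points, such that
\begin{equation}\label{energy}
E_k\ge\sqrt{\kappa\log(n/r_k)}+4\sqrt{A\log\Lambda},\qquad k=1,\dots,K.
\end{equation}
Then $\E_{\theta_0}\Pi_n(\mathcal R\mid y)\ge1-C/\log n$.
Moreover, for all $z_1,\dots,z_K\ge0$,
\[
\E_{\theta_0}\Pi_n\Big(N=K,\ |\xi_k-\tau_k|\le\frac{z_k}{|\Delta_k|^2}\text{ for all }k\,\Big|\,y\Big)
\ge1-\frac{C}{\log n}-C\sum_{k=1}^Ke^{-cz_k}.
\]
\end{theorem}

Theorem \ref{thm:upper} imposes no minimal spacing and no upper bound on the jumps.
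Each change-point is localized at the rate $|\Delta_k|^{-2}$, and all of them simultaneously at the rates $|\Delta_k|^{-2}\log(K+1)$.
These are the optimal rates of \citet{verzelen}.
By Markov's inequality, the guarantee passes to the posterior mode of $N$ and the posterior medians of the $\xi_k$ given that mode.
The proof is in Appendix \ref{app:upper}.

\begin{remark}
If a bound $\bar K\ge K$ is available, the same proof applies to independent Bernoulli indicators with odds $n^{-a}\Lambda^{-A}$, where now $\Lambda=(\bar K+1)\log n$.
\end{remark}

\subsection{Unavoidable under-detection}

We now allow $\pi_n$ to be arbitrary and $g_n$ to depend on $n$.
We use two assumptions, with a constant $M\ge1$ that is free of $n$.
\begin{enumerate}
\item[] (\textbf{A1}) $g_n(h)=g_n(-h)$, and $g_n(h')\le(|h'|/|h|)^Mg_n(h)$ whenever $0<|h|\le1$ and $|h'|\ge M|h|$.
\item[] (\textbf{A2}) For all large $n$, $\pi_n(0)>0$ and there is at least one data set $y$ with $\Pi_n(N=2\mid y)\le M\,\Pi_n(N=0\mid y)$.
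\end{enumerate}
Assumption (A1) says that the slab grows at most polynomially away from zero.
It holds for the slabs in \eqref{power} and for every nonincreasing function of $|h|$.
In particular, it covers the Gaussian, Laplace, Cauchy and horseshoe slabs at arbitrary scales depending on $n$.
Assumption (A2) holds for every prior that recovers constant signals.

The behavior of a prior at scale $\ell$ is governed by
\[
J_n(\ell)=\ell\,\nu_nF_n(\ell^{-1/2}),\qquad \nu_n=\Big\{\frac{w_n(2)}{w_n(0)}\Big\}^{1/2},\qquad F_n(u)=\int_{|h|\le u}g_n(h)\,dh.
\]
This is the prior odds that a block of $\ell$ sites contains a jump too small to be seen within the block.
A \emph{bump} of length $\ell$ and height $\Delta$ is a signal $\theta_{0i}=\Delta I(\tau_1<i\le\tau_2)$ with $\tau_2-\tau_1=\ell$ and $n/3\le\tau_1<\tau_2\le2n/3$.
If $\ell=o(n)$, both of its change-points have $r_k=\ell$ and $E_k^2\sim\ell|\Delta|^2$.

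\begin{theorem}[Under-detection]\label{thm:lower}
Let a non-segmental prior satisfy (A1) and (A2).
\begin{enumerate}
\item[(i)] For large $n$ and $1\le\ell\le n$, we have $J_n(\ell)\le C(\ell/n)^{a_p}$.
If $p=1$ and $g_n$ is unimodal, then $J_n(\ell)\le C(\ell/n)^{1/2}$.
\item[(ii)] Let $a\ge0$ and $\kappa<p+4a$.
Suppose that $\ell=o(n)$ and $J_n(\ell)=O\{(\ell/n)^a\}$ along a sequence of sample sizes.
Then, for any bumps with $\ell|\Delta|^2\le\kappa\log(n/\ell)$, along that sequence,
\[
\frac{\Pi_n(\mathcal R\mid y)}{\Pi_n(N=0\mid y)}\to0\quad\text{in }P_{\theta_0}\text{-probability}.
\]
\end{enumerate}
\end{theorem}

Below the threshold, the posterior therefore prefers no change at all to the correct answer.
The proof is in Appendix \ref{app:lower}.

As an example, let $p=1$, let the slab be a fixed Cauchy or Laplace density, and let $\pi_n(0)$ be bounded away from zero, as it is in NOSE.
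Then (A2) holds with constant data, and $J_n(\ell)\le C\sqrt\ell/n$.
For $\ell\asymp n^\beta$, part (ii) applies with $a=(1-\beta/2)/(1-\beta)$.
This gives the requirement $(5-3\beta)\log n$ quoted in the Introduction.

\subsection{Optimal detection constants}

The two theorems match and give our main conclusion.

\begin{corollary}[Exact constants]\label{cor:const}
\leavevmode
\begin{enumerate}
\item[(a)] Every prior, segmental or not, has $\kappa^*\ge2$.
\item[(b)] The power-law prior with fixed $A\ge A_0$ has $\kappa^*=p+4a$.
\item[(c)] The minimum of $\kappa^*$ over non-segmental priors satisfying (A1) is $\max(2,p)$.
\item[(d)] For $p=1$, the minimum of $\kappa^*$ over non-segmental priors with symmetric unimodal slabs is $3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is the classical bound, and we recall the argument.
Take $m\asymp n$ distinct bumps of length one with a common height satisfying $|\Delta|^2=\kappa\log n$, $\kappa<2$.
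Under the zero signal, their likelihood ratios $L_j$ are independent with mean one.
Choose $s\in(1,2]$ with $s\kappa<2$.
The von Bahr--Esseen inequality gives
\[
\E\Big|m^{-1}\sum_j(L_j-1)\Big|^s\le2m^{1-s}\E|L_1-1|^s\le Cn^{(s-1)(s\kappa/2-1)}\to0.
\]
So no test separates the zero signal from all these bumps, whereas recovery of both would provide one.

If $\kappa^*<\infty$, then (A2) holds.
Theorem \ref{thm:lower} then gives the lower bounds in (c) and (d), because $p+4a_p=\max(2,p)$.
For the power-law prior, Theorem \ref{thm:upper} gives $\kappa^*\le p+4a$.
Also $\nu_n\le n^{-a}$ and $F_n(u)\le Cu^{2-2a}$, so $J_n(\ell)\le C(\ell/n)^a$, and Theorem \ref{thm:lower}(ii) gives equality.
The minimum in (c) is attained at $a=a_p$.
The minimum in (d) is attained by the Cauchy slab with $a=1/2$.
\end{proof}

For $p\ge3$, the loss is caused by the prior.
In every fixed dimension, $\max_i|\varepsilon_i|^2\le\{2+o_P(1)\}\log n$.
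Hence thresholding $|y_i-\bar y|$ recovers both constant signals and bumps of length one with $|\Delta|^2=\kappa\log n$, for any $\kappa>2$.
If $\kappa<p$, no non-segmental prior satisfying (A1) does both.

\begin{corollary}[Necessity of the exponents]\label{cor:rigid}
Suppose that a non-segmental prior satisfies (A1) and has $\kappa^*=\max(2,p)$.
Then
\[
J_n(\ell)=(\ell/n)^{a_p+o(1)}\quad\text{whenever }\log\log n=o\{\log(n/\ell)\}.
\]
If the slab does not depend on $n$, then $\nu_n=n^{-a_p+o(1)}$ and $F_n(u)=u^{2-2a_p+o(1)}$ as $u\downarrow0$.
For $p=1$, these are $n^{-1/4+o(1)}$ and $u^{3/2+o(1)}$.
\end{corollary}

\begin{proof}
The upper bound on $J_n$ is Theorem \ref{thm:lower}(i).
Suppose that $J_n(\ell)\le(\ell/n)^a$ along a subsequence, for some $a>a_p$.
By Theorem \ref{thm:lower}(ii), some bumps of level greater than $\max(2,p)$ are then not recovered, a contradiction.
For a fixed slab, take $\ell=1$ to determine $\nu_n$.
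Then take $\ell=\lfloor\sqrt n\rfloor$ and use the monotonicity of $F_n$.
\end{proof}

\section{Discussion}\label{sec:disc}

Two informal observations explain the results.

i.) A bump consists of two independent jumps of size about $\ell^{-1/2}$ that must cancel to within $n^{-1/2}$.
Its prior odds are therefore about $J_n(\ell)^2(\ell/n)^{p/2}$.
There are $n/\ell$ places for the bump, so optimal detection needs these odds to be about $\ell/n$.
Avoiding spurious jumps requires $J_n(\ell)\lesssim1$.
The two demands are compatible exactly when $p/2\le1$, the same inequality that makes a random walk recurrent.

ii.) The optimal priors are far from sparse.
Under \eqref{power} with fixed $A$, the prior number of jumps grows like a power of $n$, even if the truth has none.
The posterior is sparse because the increments have to add up to the observed levels.
This constraint is lost when the differenced data are treated as independent, so a prior tuned for the sparse sequence model shrinks too much.

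Our results assume Gaussian noise with known covariance, and Theorem \ref{thm:upper} requires every change-point to satisfy \eqref{energy}.
We do not claim that the remainder in \eqref{energy} is optimal, and we have not computed $A_0$, so finite-sample calibration remains to be done.
We also leave open whether irregular height distributions can beat $\max(2,p)$.
Distributions with atoms are natural candidates, since two jumps can then cancel exactly.

\bigskip
\begin{center}{\LARGE\bf Appendix}\end{center}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{section}{0}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We cut the time axis at the midpoints of the true segments and write the posterior normalizing constant as a product of operators on $L^2(\R^p)$.
Paths with one well-placed jump in a window give an operator that is almost of rank one.
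All other paths give an operator of much smaller norm.

Throughout this subsection, $c$ and $C$ depend only on $(p,a,g)$ and \emph{never on $A$}.
We take $A_0$ and $n_0$ sufficiently large.
Since $\Lambda\ge\log n$, constant factors can be absorbed into $\Lambda^C$.
Put
\[
\lambda=\log\Lambda,\quad T=A^{1/3},\quad \eta=\Lambda^{-3},\quad \rho=n^{-a}\Lambda^{-A},\quad \bar\rho=n^{-a}\Lambda^{-5}.
\]
Note that $\gamma-2=-p-2a$, and that $a\ge a_p$ is equivalent to $\gamma_+\le2a$.
By \eqref{energy} and the definition of $E_k$,
\begin{equation}\label{basic}
16T^3\lambda\le E_k^2\le r_k|\Delta_k|^2\le2E_k^2.
\end{equation}
The symbol $\|\cdot\|$ denotes the norm of a function in $L^2(\R^p)$ or of an operator on that space.

\subsubsection*{Paths near a constant level}

The first two lemmas control spurious jumps.

\begin{lemma}[Convolution inequality]\label{lem:conv}
Let $1/2\le m\le n$ and $v(x)=|x|+m^{-1/2}$.
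For $b\in\{\gamma,\gamma_+\}$,
\[
g*v^{b-2}\le Cn^a(\log n)\,v^b.
\]
\end{lemma}

\begin{proof}
We use $\gamma\le b\le2a$ and $v^{-2a}\le n^a$, and split $\int g(x-z)v(z)^{b-2}dz$ into two parts.
If $|x-z|<v(x)/2$, then $v(z)\asymp v(x)$.
This part is at most $Cv(x)^{b-2+p+\gamma}=Cv(x)^{b-2a}\le Cn^av(x)^b$.

If $|x-z|\ge v(x)/2$, then $|x-z|\asymp\max\{v(x),v(z)\}$, and hence
\[
|x-z|^\gamma v(z)^{b-2}\le C
\begin{cases}
v(x)^\gamma v(z)^{b-2}\le v(x)^bv(z)^{-p-2a},& v(z)\le v(x),\\
v(z)^{b-2a-p}\le v(x)^{b-2a}v(z)^{-p},& v(z)>v(x).
\end{cases}
\]
So this part is at most $Cn^av(x)^b\int v(z)^{-p}(1+|x-z|)^{-q}dz$.
The integral over $|z|\le1$ is at most $C\log n$.
For $|z|>1$, the integrand is at most $C(1+|z|)^{-p-q}+C(1+|x-z|)^{-p-q}$, which has a bounded integral.
\end{proof}

Let $\sC f=\bar\rho\,g*f$, so that $\|\sC\|\le1$, and let $\sI$ be the identity.
For $m\in\{\frac12,1,\frac32,\dots,n\}$, define
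\[
\sP_mf(x_0)=\sum_{N\ge0}\bar\rho^N\sum_{m_0+\dots+m_N=m}\int\prod_{j=1}^Ng(x_j-x_{j-1})\prod_{j=0}^Ne^{-\eta m_j|x_j|^2/2}f(x_N)\,dx_1\cdots dx_N,
\]
where the $m_j$ are positive multiples of $1/2$.
By time reversal, $\sP_m$ is symmetric.

\begin{lemma}[Sum over spurious jumps]\label{lem:prop}
With $u_m(x)=1+\sqrt m|x|$,
\[
\|\sP_mu_m^{\gamma_+}\|\le\Lambda^Cm^{-p/4},\qquad\|\sP_m\|\le\Lambda^C.
\]
\end{lemma}

\begin{proof}
In each term, some length $m_i$ is at least $m/(N+1)$.
Bound its exponential factor by $\Phi_N(x_i)=\exp[-\eta m|x_i|^2/\{2(N+1)\}]$.
The other lengths determine $m_i$, and we sum over them freely, using
\[
\sum_{m_j\le m}e^{-\eta m_j|x|^2/2}\le\min\Big(2m,\frac4{\eta|x|^2}\Big)\le16\eta^{-1}v(x)^{-2}=:\sV(x).
\]
Regarding $\sV$ and $\Phi_N$ as multiplication operators, we obtain for $f\ge0$
\[
\sP_mf\le\sum_{N\ge0}\sum_{i=0}^N(\sV\sC)^i\,\Phi_N\,(\sC\sV)^{N-i}f.
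\]
Now $\eta^{-1}\bar\rho n^a\log n\le\Lambda^{-1}$ and $u_m=\sqrt m\,v$.
Lemma \ref{lem:conv} therefore gives
\[
\sC\sV u_m^{\gamma_+}\le\tfrac12u_m^{\gamma_+},\qquad \sV\sC u_m^{\gamma-2}\le\tfrac12u_m^{\gamma-2}.
\]
Also $\Phi_Nu_m^{\gamma_+}\le C\{(N+1)/\eta\}^Cu_m^{\gamma-2}$.
Consequently,
\[
\sP_mu_m^{\gamma_+}\le\Lambda^C\sum_N(N+1)^C2^{-N}u_m^{\gamma-2}\le\Lambda^Cu_m^{-p}.
\]
The first assertion follows from $\|u_m^{-p}\|=Cm^{-p/4}$.
Since $u_m^{-p}\le u_m^{\gamma_+}$, the second follows from Schur's test with the function $u_m^{\gamma_+}$.
\end{proof}

\subsubsection*{Windows and noise}

Identify $\theta$ with the right-continuous path equal to $\theta_i$ on $[i-1,i)$, with $\theta(n)=\theta_n$.
Write $\varepsilon_i=B(i)-B(i-1)$ for a two-sided standard Brownian motion $B$ in $\R^p$.
Let $B(I)$ be its increment over an interval $I$.
Put $c_0=0$, $c_{K+2}=n$ and $c_k=(\tau_{k-1}+\tau_k)/2$ for $1\le k\le K+1$.
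The \emph{windows} are $W_k=(c_k,c_{k+1}]$, $0\le k\le K+1$.
The likelihood ratio of $\theta$ to $\theta_0$ is $\prod_kL_k$, where
\[
L_k=\exp\Big\{\int_{W_k}(\theta-\theta_0)\cdot dB-\frac{D_k}2\Big\},\qquad D_k=\int_{W_k}|\theta-\theta_0|^2.
\]

A path is \emph{good} in $W_0$ or $W_{K+1}$ if it has no jump there.
For $1\le k\le K$, it is good in $W_k$ if it has exactly one jump there, at a time $t$, and
\begin{equation}\label{good}
\max\big\{|\Delta_k|^2|t-\tau_k|,\ \ell_k|\theta(c_k)-\mu_k|^2,\ \ell_{k+1}|\theta(c_{k+1})-\mu_{k+1}|^2\big\}\le T\lambda.
\end{equation}
Otherwise it is \emph{bad} in that window.

Give a path in $W_k$ with $N$ jumps at specified integer times the measure $\rho^N\prod_jg(h_j)dh_j\,d\theta(c_k)$.
Define the operator $\sG_k$ by letting $\langle f,\sG_kf'\rangle$ be the integral of $f(\theta(c_k))L_kf'(\theta(c_{k+1}))$ over all good paths.
Define $\sH_k$ in the same way from the bad paths.
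For $k=0$ and $k=K+1$, we put the function $1$ at the outer endpoint.
Then $\sG_k$ and $\sH_k$ are functions of the value at the inner endpoint.
The reference sizes are
\[
\omega_0=\ell_1^{-p/4},\quad\omega_{K+1}=\ell_{K+1}^{-p/4},\quad
\omega_k=\rho\,\psi(|\Delta_k|)(1+|\Delta_k|^{-2})(\ell_k\ell_{k+1})^{-p/4}\quad(1\le k\le K).
\]
We have $\ell_k\ell_{k+1}\le nr_k$ and $\psi(s)s^{-2}=s^{-p-2a}(1+s)^{-q}$.
Together with \eqref{basic}, this gives
\begin{equation}\label{omega}
\omega_k\ge c\,\Lambda^{-A}E_k^{-C}(r_k/n)^{\kappa/4},\qquad1\le k\le K.
\end{equation}
This is the source of the constant $\kappa=p+4a$.

For $1\le k\le K$, let $U_k=(\tau_k-\alpha_k,\tau_k+\alpha_k']\subset W_k$, where
\[
\alpha_k=\min\Big\{\frac{(1-\Lambda^{-1})\ell_k}2,R_k\Big\},\quad
\alpha_k'=\min\Big\{\frac{(1-\Lambda^{-1})\ell_{k+1}}2,R_k\Big\},\quad
R_k=\frac12+\frac{\Lambda^3}{|\Delta_k|^2}.
\]
For $0\le k\le K+1$, let $\Omega_k$ be the event on which the following bounds hold for intervals $I\subset W_k$.
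\begin{enumerate}
\item[] (N1) $|B(I)|\le C_0\sqrt{\lambda|I|}$ if $|I|\ge1/4$ and $I$ has an endpoint in $\{c_k,\tau_k,c_{k+1}\}$.
\item[] (N2) $|B(I)|\le\Lambda\sqrt{|I|}$ if each endpoint of $I$ is a multiple of $1/2$ or an endpoint of $U_k$.
\end{enumerate}
The pairs $(1_{\Omega_k},\sH_k)$ are independent over $k$.
For (N1), apply the Brownian maximal inequality at $O(K+1)$ endpoints and $O(\log n)$ dyadic lengths.
For (N2), apply a Gaussian tail bound to $O(n^2)$ intervals.
With a suitable $C_0=C_0(p)$, the event $\Omega=\bigcap_k\Omega_k$ satisfies
\[
P(\Omega^c)\le C\Lambda^{-2}+Cn^2e^{-\Lambda^2/(2p)}\le C/\log n.
\]

For $z\in\R^p$ and $Z\sim N(0,I_p)$,
\[
\E\big[e^{z\cdot Z-|z|^2/2}I(|Z|\le\Lambda)\big]=P(|Z+z|\le\Lambda)\le e^{1-\eta|z|^2}.
\]
Indeed, the right side is at least one if $|z|\le2\Lambda$, and otherwise the probability is at most $e^{-|z|^2/8}$.
If a path has $N$ jumps in $W_k$, then $\theta-\theta_0$ has at most $N+2$ constant pieces there.
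By (N2) and the independence of the increments,
\begin{equation}\label{anneal}
\E[L_k1_{\Omega_k}]\le e^{N+2}e^{-\eta D_k}.
\end{equation}

\subsubsection*{Good windows}

For $1\le k\le K$, write $\zeta=x-\mu_k$ and $\zeta'=x'-\mu_{k+1}$, and set
\begin{align*}
f_k^-(x)&=\exp\{\zeta\cdot B((c_k,\tau_k])-\ell_k|\zeta|^2/4\}\,I(\ell_k|\zeta|^2\le T\lambda),\\
f_k^+(x')&=\exp\{\zeta'\cdot B((\tau_k,c_{k+1}])-\ell_{k+1}|\zeta'|^2/4\}\,I(\ell_{k+1}|\zeta'|^2\le T\lambda).
\end{align*}
Let $f_0^+=\sG_0$ and $f_{K+1}^-=\sG_{K+1}$. These are given by the same formulas without the indicators.
Put $\phi_i(x)=\exp(-\ell_i|x-\mu_i|^2/8)$, so that $\|\phi_i\|=C\ell_i^{-p/4}$.
On $\Omega$, (N1) shows that each $f\in\{f_{i-1}^+,f_i^-\}$ satisfies
\begin{equation}\label{fbounds}
f\le\Lambda^C\phi_i,\qquad f(x)\ge\Lambda^{-C}\ \text{ if }\ell_i|x-\mu_i|^2\le1.
\end{equation}

\begin{lemma}[Almost rank one]\label{lem:good}
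On $\Omega$, for $1\le k\le K$, there is a number $\sigma_k\ge\Lambda^{-C}\omega_k(\ell_k\ell_{k+1})^{p/4}$ such that the kernel of $\sG_k$ satisfies
\[
\Lambda^{-C}\sigma_kf_k^-(x)f_k^+(x')\le\sG_k(x,x')\le\Lambda^C\sigma_kf_k^-(x)f_k^+(x').
\]
\end{lemma}

\begin{proof}
Consider a good path that jumps from $x$ to $x'$ at time $t$, and let $d=|t-\tau_k|$.
By \eqref{basic} and \eqref{good},
\begin{equation}\label{close}
d\le r_k/(16T^2),\qquad|\zeta|,|\zeta'|\le|\Delta_k|/(4T).
\end{equation}
Hence $g(x'-x)\asymp\psi(|\Delta_k|)$.
Moreover, $L_k=f_k^-(x)f_k^+(x')e^{\chi(t,\zeta,\zeta')}$, where for $t\ge\tau_k$
\begin{equation}\label{chi}
\chi(t,\zeta,\zeta')=(\zeta-\zeta'-\Delta_k)\cdot B((\tau_k,t])-\tfrac d2\big(|\zeta-\Delta_k|^2-|\zeta'|^2\big).
\end{equation}
The case $t<\tau_k$ is symmetric.
By (N1), \eqref{good} and \eqref{close},
\[
|\chi(t,\zeta,\zeta')-\chi(t,0,0)|\le CT^{-1}\big(|\Delta_k|\sqrt{\lambda d}+|\Delta_k|^2d\big)\le C\lambda.
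\]
So the kernel bounds hold with $\sigma_k=\rho\,\psi(|\Delta_k|)\sum_te^{\chi(t,0,0)}$, summed over the times allowed by \eqref{good}.
At least $c(1+|\Delta_k|^{-2})$ of these times have $|\Delta_k|^2d\le1$, and for them $\chi(t,0,0)\ge-C\lambda$.
\end{proof}

\subsubsection*{Bad windows}

\begin{lemma}[Small norm]\label{lem:bad}
For $0\le k\le K+1$, the average $\bar\sH_k=\E[1_{\Omega_k}\sH_k]$ satisfies
\[
\|\bar\sH_k\|\le\Lambda^{C-T/32}\omega_k.
\]
\end{lemma}

\begin{proof}
In a boundary window, a bad path has $N\ge1$ jumps, so $e^{N+2}\rho^N\le\Lambda^{C-A}\bar\rho^N$.
By \eqref{anneal}, $\bar\sH_0$ is bounded by a translate of $\Lambda^{C-A}(\sI+\sC)\sP_{\ell_1/2}1$.
Here and below, a factor $\sI+\sC$ allows for a jump exactly at a cut point.
Since $1\le u_m^{\gamma_+}$, Lemma \ref{lem:prop} gives the claim.
The last window is treated in the same way.

Now let $1\le k\le K$.
We drop the index $k$ and write $\ell,\ell',\mu,\mu'$ for the two adjacent lengths and levels.
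Call a path \emph{flat} if the norms of its jumps in $U$ sum to at most $|\Delta|/\Lambda^2$, and \emph{rough} otherwise.
We bound the two contributions separately.

\emph{Step 1: flat paths lose the full energy.}
Put $S^2=2|\Delta|^2\alpha\alpha'/(\alpha+\alpha')$.
Every constant function is at distance at least $S/\sqrt2$ from $\theta_0$ in $L^2(U)$.
The definition of $\alpha,\alpha'$ gives
\[
S^{-2}\le(1-\Lambda^{-1})^{-1}E^{-2}+\Lambda^{-3},
\]
and therefore $S\ge\min(E,\Lambda)-2$.
Since $\alpha,\alpha'\ge1/4$, we also have $S\ge|\Delta|/2$.

Let $z$ be the value of a flat path at the left end of $U$. Then
\[
\|\theta-z\|_{L^2(U)}\le\epsilon:=\Lambda^{-2}|\Delta||U|^{1/2}\le2S\Lambda^{-2}+\tfrac12.
\]
Thus $X=\sqrt2\,\|\theta-\theta_0\|_{L^2(U)}\ge S-\sqrt2\epsilon$ satisfies
\begin{equation}\label{X}
X\ge\min(E,\Lambda)-4,\qquad X\ge|\Delta|/4,\qquad X\ge\epsilon.
\end{equation}
By (N1), $|\int_U(z-\theta_0)\cdot dB|\le C\sqrt\lambda\,\|z-\theta_0\|_{L^2(U)}\le C\sqrt\lambda X$.
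Writing $\theta-z$ as a sum of steps with times $t_j\in U$ and heights $h_j$, and applying (N1) at $\tau$,
\[
\Big|\int_U(\theta-z)\cdot dB\Big|\le\sum_j|h_j|\,|B(\tau+\alpha')-B(t_j)|\le C\sqrt\lambda\,\epsilon.
\]
We use these bounds on $U$ and average as in \eqref{anneal} on $W\setminus U$. This gives
\[
\E[L1_{\Omega_k}]\le e^{N+2}e^{-\eta D}e^{Q(X)},\qquad Q(X)=C\sqrt\lambda X-(1-2\eta)X^2/4.
\]

We claim that $e^{Q(X)}\le\Lambda^{-A}\omega$.
Suppose first that $E\le\Lambda$.
Then $X\ge E-4$, the function $Q$ decreases on $[E-4,\infty)$, and $\eta E^2\le1$.
By \eqref{energy},
\[
Q(X)\le-\tfrac14(E-C\sqrt\lambda)^2+C\lambda\le-\tfrac\kappa4\log(n/r)-3A\lambda.
\]
The claim follows from \eqref{omega}.
Suppose next that $E>\Lambda$.
Then $X\ge\Lambda/2$ and $Q(X)\le-X^2/8$.
Also $E\le\sqrt n|\Delta|\le4\sqrt nX$ by \eqref{X}, and $A\le\log n\le\Lambda$.
So \eqref{omega} gives $\log(\Lambda^A/\omega)\le C\Lambda\log\Lambda+C\log X\le X^2/8$, and the claim follows again.

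Since $e\rho\le\bar\rho$, the contribution of the flat paths is dominated by
\[
e^2\Lambda^{-A}\omega\;\sP_{\ell/2}(\sI+\sC)\sP_{\ell'/2}(\sI+\sC),
\]
with the two operators $\sP$ centered at $\mu$ and $\mu'$, respectively.
By Lemma \ref{lem:prop}, its norm is at most $\Lambda^{C-A}\omega$.

\emph{Step 2: bad rough paths carry a small factor.}
We show that every bad rough path with $N$ jumps satisfies
\begin{equation}\label{gain}
N^{|\gamma|+q}\rho^N\,\E[L1_{\Omega_k}]\le\Lambda^{C-T/32}\rho\,\bar\rho^{N-1}e^{-\eta D}.
\end{equation}
For $N\ge2$, this follows from \eqref{anneal} and $\rho/\bar\rho=\Lambda^{5-A}$.
Let $N=1$, with the jump at $t=\tau+d\in U$, and suppose by symmetry that $d\ge0$. Then
\[
D=\tfrac\ell2|\zeta|^2+d|\zeta-\Delta|^2+(\tfrac{\ell'}2-d)|\zeta'|^2\ge\tfrac12|\Delta|^2\min(\tfrac\ell2,d).
\]
If $D<T\lambda/4$, then \eqref{basic} forces $|\Delta|^2d\le2D$ and $d\le\ell'/4$.
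It follows that $\ell|\zeta|^2\le2D$ and $\ell'|\zeta'|^2\le4D$, so the path is good.
Hence a bad path has $D\ge T\lambda/4$.
Each constant piece of $\theta-\theta_0$ is covered by (N1), so on $\Omega_k$
\[
L\le e^{C\sqrt{\lambda D}-D/2}\le\Lambda^Ce^{-D/4}\le\Lambda^{C-T/32}e^{-\eta D}.
\]
This proves \eqref{gain}.

\emph{Step 3: summing the rough paths.}
A rough path has a jump $h$ at an integer $t\in U$ with $|h|\ge|\Delta|/(N\Lambda^2)$.
Because $|t-\tau|$ is an integer not exceeding $R$, we have $|\Delta|^2|t-\tau|\le2\Lambda^3$.
So there are at most $\Lambda^C(1+|\Delta|^{-2})$ choices of $t$.
The lengths $m=t-c_k$ and $m'=c_{k+1}-t$ satisfy $m\ge\ell/(2\Lambda)$ and $m'\ge\ell'/(2\Lambda)$.
Furthermore,
\[
D':=\int_{c_k}^t|\theta-\mu|^2+\int_t^{c_{k+1}}|\theta-\mu'|^2\le2D+4\Lambda^3,
\]
so that $e^{-\eta D}\le e^2e^{-\eta D'/2}$.

Let $z=\theta(t-)-\mu$ and $z'=\theta(t)-\mu'$.
By \eqref{basic}, $|\Delta|^{-2}\le r/2\le\Lambda\min(m,m')$.
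Hence
\[
|h|\le|\Delta|+|z|+|z'|\le\Lambda|\Delta|\,u_m(z)u_{m'}(z').
\]
The ratio $\psi(s)/\psi(s_0)$ is at most $(s/s_0)^{\gamma_+}$ for $s\ge s_0$, and at most $(s_0/s)^{|\gamma|+q}$ for $s\le s_0$.
The two bounds on $|h|$ therefore give
\[
g(h)\le\Lambda^CN^{|\gamma|+q}\,\psi(|\Delta|)\,u_m(z)^{\gamma_+}u_{m'}(z')^{\gamma_+}.
\]
After this bound and \eqref{gain}, the parts of the path before and after $t$ can be summed separately.
The contribution of the bad rough paths thus has kernel at most
\[
\Lambda^{C-T/32}\rho\,\psi(|\Delta|)\sum_t\big(\sP_mu_m^{\gamma_+}\big)(x-\mu)\;\big((\sI+\sC)\sP_{m'}u_{m'}^{\gamma_+}\big)(x'-\mu').
\]
By Lemma \ref{lem:prop}, each summand is a rank-one kernel of norm at most $\Lambda^C(\ell\ell')^{-p/4}$.
Summing over $t$ gives the bound $\Lambda^{C-T/32}\omega$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
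For $\mathcal B\subset\{0,\dots,K+1\}$, let
\[
Z_{\mathcal B}=\langle\mathsf T_0,\mathsf T_1\cdots\mathsf T_K\mathsf T_{K+1}\rangle,\qquad
\mathsf T_k=\begin{cases}\sH_k,&k\in\mathcal B,\\ \sG_k,&k\notin\mathcal B.\end{cases}
\]
This is the integrated likelihood ratio of the paths whose set of bad windows is $\mathcal B$, with $w_n(N)$ replaced by $\rho^N$.
The ratio of $w_n(N)\rho^{-N}$ to $w_n(N-1)\rho^{-(N-1)}$ is $\{(K+1)/N\}^A$, so $w_n(N)\rho^{-N}$ is maximal at $N=K$.
Paths with no bad window have exactly $K$ jumps. Hence
\begin{equation}\label{odds}
\Pi_n(\text{some window is bad}\mid y)\le\sum_{\mathcal B\ne\emptyset}Z_{\mathcal B}/Z_\emptyset.
\end{equation}

Fix $\mathcal B\neq\emptyset$ and work on $\Omega$.
In both $Z_{\mathcal B}$ and $Z_\emptyset$, replace $\sG_k$ by the rank-one kernel of Lemma \ref{lem:good} for every $k\in\{1,\dots,K\}\setminus\mathcal B$ adjacent to $\mathcal B$.
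There are at most $2|\mathcal B|$ such indices, so the ratio changes by a factor of at most $\Lambda^{C|\mathcal B|}$.
Both products now split into scalar factors at the rank-one kernels.
All factors cancel except those belonging to maximal runs $\{i,\dots,j\}$ of consecutive elements of $\mathcal B$.

Consider a run with $1\le i\le j\le K$.
In its denominator, restrict each $\theta(c_k)$, $i\le k\le j+1$, to the ball of radius $\ell_k^{-1/2}$ around $\mu_k$.
By \eqref{fbounds} and Lemma \ref{lem:good}, the denominator is at least $\Lambda^{-C(j-i+1)}(\ell_i\ell_{j+1})^{-p/4}\prod_{k=i}^j\omega_k$.
The run therefore contributes
\[
\frac{\langle f_{i-1}^+,\sH_i\cdots\sH_jf_{j+1}^-\rangle}{\langle f_{i-1}^+,\sG_i\cdots\sG_jf_{j+1}^-\rangle}
\le\Lambda^{C(j-i+1)}\frac{\langle\phi_i,\sH_i\cdots\sH_j\phi_{j+1}\rangle}{\|\phi_i\|\,\|\phi_{j+1}\|\prod_{k=i}^j\omega_k}.
\]
If the run contains $0$, the same bound holds with $f_{i-1}^+$, $\phi_i$ and $\|\phi_i\|$ omitted, and with $\sH_0$ or $\sG_0$ as the left argument of the inner product.
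The factor $\ell_1^{-p/4}$ is then $\omega_0$.
The same applies at $K+1$.

In the resulting bound, only the $\sH_k$ with $k\in\mathcal B$ are random.
They enter linearly, are positive, and depend on disjoint windows.
By Tonelli's theorem, independence and Lemma \ref{lem:bad},
\[
\E\big[1_\Omega Z_{\mathcal B}/Z_\emptyset\big]\le\prod_{k\in\mathcal B}\frac{\Lambda^C\|\bar\sH_k\|}{\omega_k}\le\Lambda^{(C-T/32)|\mathcal B|}\le\Lambda^{-2|\mathcal B|},
\]
provided $A_0$ is large.
By \eqref{odds},
\[
\E_{\theta_0}\Pi_n(\text{some window is bad}\mid y)\le P(\Omega^c)+(1+\Lambda^{-2})^{K+2}-1\le C/\log n.
\]
By \eqref{close}, a path with no bad window belongs to $\mathcal R$.
This proves the first assertion.

For the second assertion, condition the posterior on all windows being good and on the levels $\theta(c_1),\dots,\theta(c_{K+1})$.
Then $\xi_k$ has probabilities proportional to $e^{\chi(t,\zeta,\zeta')}$ on the times allowed by \eqref{good}.
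Let
\[
Y_k=\sup_{s\in\R}\big\{2|\Delta_k|\,|B(\tau_k+s)-B(\tau_k)|-|\Delta_k|^2|s|/8\big\}.
\]
By Brownian scaling, the law of $Y_k$ depends only on $p$.
It has an exponential tail, since the supremum of a Brownian motion with negative drift is exponentially distributed.
With $d=|t-\tau_k|$, \eqref{close} and \eqref{chi} give
\[
-Y_k-2|\Delta_k|^2d\le\chi(t,\zeta,\zeta')\le Y_k-|\Delta_k|^2d/8.
\]
The times with $|\Delta_k|^2d\le1$ have total weight at least $c(1+|\Delta_k|^{-2})e^{-Y_k}$.
Those with $|\Delta_k|^2d>z_k$ have total weight at most $C(1+|\Delta_k|^{-2})e^{Y_k-z_k/8}$.
The conditional probability of the latter set is thus at most $\min(1,Ce^{2Y_k-z_k/8})$, whose expectation is at most $Ce^{-cz_k}$.
A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this subsection, $\|\cdot\|$ is the Euclidean norm on $(\R^p)^n$, and constants may depend on $p$ and $M$.
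Consider jumps $h_1,h_2$ at times $s<t$.
Let $\delta=h_1+h_2$, and let $(m_1,m_2,m_3)=(s,t-s,n-t)$.
Let $v$ be the step signal with levels $0,h_1,\delta$, minus its average. Then
\begin{equation}\label{norm}
\|v\|^2=n^{-1}\big(m_1m_2|h_1|^2+m_2m_3|h_2|^2+m_1m_3|\delta|^2\big).
\end{equation}
Integrating out the baseline gives, for any set $\mathcal S$ of pairs,
\begin{equation}\label{bf}
\frac{\Pi_n\{N=2,(\xi_1,\xi_2)\in\mathcal S\mid y\}}{\Pi_n(N=0\mid y)}
=\nu_n^2\sum_{(s,t)\in\mathcal S}\iint e^{\langle y,v\rangle-\|v\|^2/2}g_n(h_1)g_n(h_2)\,dh_1dh_2.
\end{equation}
By the symmetry of $g_n$, the factor $e^{\langle y,v\rangle}$ can be replaced by $\cosh\langle y,v\rangle\ge1$.
Hence (A2) implies
\begin{equation}\label{budget}
\nu_n^2\sum_{s<t}\iint e^{-\|v\|^2/2}g_n(h_1)g_n(h_2)\,dh_1dh_2\le M.
\end{equation}
Put $u=\ell^{-1/2}$.
Tile $\R^p$ by the cubes $Q_z=n^{-1/2}(z+[0,1)^p)$, $z\in\mathbb Z^p$.
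Let $b_z$ be the $g_n$-mass of $Q_z\cap\{|h|\le Mu\}$.

\begin{proof}[Proof of (i)]
There are at least $c\ell^2$ pairs with $t\le2\ell$.
For these, \eqref{norm} is bounded when $|h_1|,|h_2|\le u$.
So \eqref{budget} gives
\begin{equation}\label{J1}
J_n(\ell)\le C.
\end{equation}
There are at least $cn\ell$ pairs with $t-s\le\ell$.
For these, \eqref{norm} is bounded when $|h_1|,|h_2|\le Mu$ and $h_1,-h_2$ lie in the same cube.
So \eqref{budget} also gives
\begin{equation}\label{J2}
\nu_n^2\,n\ell\sum_zb_z^2\le C.
\end{equation}
At most $C(n/\ell)^{p/2}$ of the $b_z$ are nonzero.
By the Cauchy--Schwarz inequality, $\sum_zb_z^2\ge c(\ell/n)^{p/2}F_n(u)^2$.
Hence $J_n(\ell)^2\le C(\ell/n)^{1-p/2}$.
Together with \eqref{J1}, this is the first claim.

If $p=1$ and $g_n$ is symmetric and unimodal, then $F_n(u)/u$ is nonincreasing.
Thus $J_n(\ell)\le(\ell/n)^{1/2}J_n(n)$, and \eqref{J1} gives the second claim.
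\end{proof}

\begin{proof}[Proof of (ii)]
The event $\mathcal R$ involves at most $C\ell^2$ pairs $(s,t)$.
For all of them, $m_2\asymp\ell$ and $m_1,m_3\asymp n$, so
\begin{equation}\label{lowernorm}
\|v\|^2\ge c\big(\ell|h_1|^2+\ell|h_2|^2+n|\delta|^2\big).
\end{equation}
Let $\Xi$ be the maximum, over these pairs, of the norm of the projection of the noise onto the step signals with jumps at $s$ and $t$.
The squared norm is a sum of three squared standardized block sums.
Kolmogorov's maximal inequality therefore gives $\Xi=O_P(1)$.
We have $\langle\varepsilon,v\rangle\le\Xi\|v\|$.
Split the integral in \eqref{bf} into two regions.

First let $|h_1|,|h_2|\le Mu$.
Then $\max_i|v_i|\le2Mu$, so $\langle\theta_0,v\rangle\le2M\sqrt\ell|\Delta|$.
Also $\Xi\|v\|-\|v\|^2/2\le\Xi^2-cn|\delta|^2$ by \eqref{lowernorm}.
Group $h_1$ and $-h_2$ by cubes, and use $b_zb_{z'}\le(b_z^2+b_{z'}^2)/2$ and \eqref{J2}.
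This region contributes at most
\[
Ce^{2M\sqrt\ell|\Delta|+\Xi^2}\nu_n^2\ell^2\sum_{z,z'}b_zb_{z'}e^{-c|z-z'|^2}
\le C\frac\ell n\,e^{2M\sqrt{\kappa\log(n/\ell)}+\Xi^2}=o_P(1).
\]

Next let $|h_2|>Mu$. The case $|h_1|>Mu$ is symmetric.
Averaging (A1) over $u/2\le|h|\le u$, and separately applying it with $h=h'/R$, gives
\[
g_n(h_2)\le C(|h_2|/u)^Mu^{-p}F_n(u),\qquad F_n(Ru)\le R^{M+p}F_n(u)\quad(R\ge M).
\]
On the shell $j-1\le\|v\|<j$, inequality \eqref{lowernorm} gives $|h_1|,|h_2|\le Cju$ and $|\delta|\le Cjn^{-1/2}$.
Integrating first over $h_2$ and then over $h_1$, the part of this shell with $|h_2|>Mu$ has prior mass at most $Cj^CF_n(u)^2(\ell/n)^{p/2}$.
Put $X=\sqrt\ell|\Delta|+\Xi$, so that $\langle y,v\rangle\le X\|v\|$.
Summing over the shells and the pairs, this region contributes at most
\[
CJ_n(\ell)^2(\ell/n)^{p/2}(1+X)^Ce^{X^2/2}\le(\ell/n)^{(p+4a-\kappa)/2+o_P(1)}=o_P(1).\qedhere
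\]
\end{proof}

\end{document}
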